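# Classical Capacity Per Unit Cost of Finite-Dimensional Quantum Channels at Every Error Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity per unit cost is the amount of information that a channel carries for each unit of a resource, such as energy, when the number of channel uses is unrestricted. Ding, Pavlichin, and Wilde determined it for classical communication over additive quantum channels at vanishing error, and they asked for a strong converse. We prove one for every finite-dimensional channel and every cost observable, with no additivity assumption. Under a peak cost constraint, the success probability at any rate above the capacity per unit cost $\boldsymbol C$ decays exponentially in the cost, uniformly in the blocklength and for arbitrary entangled codewords. Under the original expected cost constraint, and when a zero-cost state exists, the optimal rate at error probability $\varepsilon\in(0,1)$ is exactly $\boldsymbol C/(1-\varepsilon)$. The main tool is a local multiplicativity theorem for output norms whose range of validity depends neither on the second channel nor on the Rényi order near one. We also show that the corresponding strong converse fails for quantum communication.

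**Index Terms:** capacity per unit cost, strong converse, zero-cost state, sandwiched Rényi divergence, local additivity

## I. Introduction

A coding theorem identifies the rates at which the error probability can be made to vanish. A strong converse shows that at all higher rates it tends to one. For a transmitter limited by its energy supply, the rate of interest is information per unit cost. It is then natural to ask how much energy can be saved by tolerating errors.

Verdú [2] developed the theory of capacity per unit cost for classical channels. Ding, Pavlichin, and Wilde [1] extended it to a quantum channel $\mathcal N$ with a cost observable $G\ge0$. Suppose that there is a zero-cost state $\psi^0$ and that the Holevo information is additive at all cost constraints. Then [1, Theorem 5] gives the rate at vanishing error as

$$\boldsymbol C(\mathcal N)=\sup_{\psi\ne\psi^0}\frac{D(\mathcal N(\psi)\|\mathcal N(\psi^0))}{\langle\psi|G|\psi\rangle}.\tag{1}$$

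They noted that a regularized formula applies to other channels, and they left the strong converse open.

In this paper we settle that question for all finite-dimensional channels. For each $\lambda>\boldsymbol C(\mathcal N)$ we find $r>0$ such that every code with $M$ messages and peak cost $\nu$ satisfies

$$P_{\rm succ}\le\left(e^{\lambda\nu}/M\right)^{2r}.\tag{2}$$

The blocklength does not appear in this bound. When only the expected cost is constrained, as in [1], the sender can save energy by sometimes sending a zero-cost state. We show that this is the only asymptotic benefit of tolerating errors: the rate at error $\varepsilon$ is $\boldsymbol C(\mathcal N)/(1-\varepsilon)$.

The difficulty is that a zero-cost state allows a codeword to spread its cost coherently over arbitrarily many channel uses. A converse must therefore lose nothing per use. We obtain (2) from a norm inequality that holds with constant exactly one for all tensor powers. In a counterexample of minimal blocklength, every channel use would have to carry a cost bounded away from zero. A separate interpolation argument excludes such inputs.

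Section III states the coding theorem and reduces it to the norm inequality, which is proved in Section IV. Section V gives the counterexample for quantum communication.

*Related Work:* The capacity per unit cost of classical–quantum channels was studied in [3], [4], and the fixed-error problem for classical channels with a free symbol in [5]. Wilde and Winter [6] showed that a mean photon number constraint prevents a strong converse for the pure-loss channel. Our achievability argument at fixed error uses the same idea of mixing with a zero-cost state.

Cheng and Tomamichel [7] and Beigi and Tomamichel [8] recently proved the exponential strong converse per channel use for all finite-dimensional channels. Their strong converse for classical communication is the case $G=I$ of (2). The losses in both arguments grow with the blocklength, so they do not control codes whose blocklength is arbitrarily large compared with their cost. Section IV-D follows [8] in controlling the projection onto the Stinespring image, with interpolation in place of polynomial approximation.

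Local additivity of output entropies is due to Gour and Friedland [9] and Gour and Kemp [10]; see [11] for relative entropy. These results concern a fixed pair of channels and a fixed order. We use their second-derivative mechanism and prove the uniformity that our problem requires.

## II. Preliminaries

All spaces are finite-dimensional and logarithms are natural. Let $\mathcal N$ be a channel from $A$ to $B$ with Stinespring isometry $V:A\to B\otimes E$. The cost of $n$ uses is $G_n=\sum_{i=1}^nG^{(i)}$, where $G^{(i)}$ is $G\ge0$ acting on the $i$th input. We write $\langle G\rangle_\psi$ for an expectation value.

We identify a vector in $B\otimes E$ with a matrix $X$ whose rows are indexed by $B$, so that its marginal on $B$ is $XX^\dagger$. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$ and the Schatten norms, and may be padded with zeros. Standard matrix inequalities can be found in [12].

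Throughout, the parameters are related by

$$0<\beta\le\tfrac14,\qquad\alpha=1+\beta,\qquad p=2\alpha,\qquad r=\frac\beta p=\frac12-\frac1p,\qquad\frac1q=\frac12+r.$$

A *contraction* is a linear map $T$ from a Hilbert space to matrices such that $\|Tv\|_p\le\|v\|$ for all $v$. Put

$$\Phi(X)=\|X\|_p^p,\qquad J(X)=(XX^\dagger)^\beta X.$$

The function $\Phi$ is twice continuously differentiable. Its derivative is $p\operatorname{Re}\langle J(X),\cdot\rangle$, and $\|J(X)\|_q=\|X\|_p^{p-1}$.

Let $\widetilde D_\alpha$ be the sandwiched Rényi divergence [13], [14], which is nondecreasing in its order and equals $D$ at order one. For a state $\sigma>0$ and $\|X\|_2=1$, its definition gives

$$\Phi(\sigma^{-r}X)=e^{\beta\widetilde D_\alpha(XX^\dagger\|\sigma)},\qquad\|\sigma^rX\|_q=e^{-r\widetilde D_{q/2}(XX^\dagger\|\sigma)}\ge e^{-rD(XX^\dagger\|\sigma)}.\tag{3}$$

## III. Classical Communication

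A code consists of states $\rho_1,\dots,\rho_M$ on $A^{\otimes n}$ and a POVM $\{\Lambda_m\}$ on $B^{\otimes n}$. Its average input is $\bar\rho=\frac1M\sum_m\rho_m$, and its success probability is

$$P_{\rm succ}=\frac1M\sum_m\operatorname{tr}[\Lambda_m\mathcal N^{\otimes n}(\rho_m)].$$

The code has *expected cost* $\nu$ if $\operatorname{tr}[G_n\rho_m]\le\nu$ for all $m$. It has *peak cost* $\nu$ if every $\rho_m$ is supported on the spectral subspace $\{G_n\le\nu\}$.

**Definition 1** ([1]). For $\varepsilon\in(0,1)$, let $\boldsymbol C_\varepsilon(\mathcal N)$ be the supremum of all $R$ such that, for every large $\nu$, some code of expected cost $\nu$ has $\log M\ge R\nu$ and $P_{\rm succ}\ge1-\varepsilon$. The blocklength is unrestricted. The capacity per unit cost is $\boldsymbol C(\mathcal N)=\inf_\varepsilon\boldsymbol C_\varepsilon(\mathcal N)$.

In the following theorem, $0/0=0$ and $a/0=\infty$ for $a>0$.

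**Theorem 2.** *Let $\mathcal N$ be a finite-dimensional channel with any cost observable $G\ge0$.*

*(a) Every rate below $\boldsymbol C(\mathcal N)$ is achievable with vanishing error under a peak cost constraint, and*

$$\boldsymbol C(\mathcal N)=\min_\sigma\,\sup_{n,\psi}\frac{D(\mathcal N^{\otimes n}(\psi)\|\sigma^{\otimes n})}{\langle G_n\rangle_\psi}.\tag{4}$$

*Here $\sigma$ is a state on $B$ and $\psi$ is a pure state on $A^{\otimes n}$. If $\psi^0$ has zero cost, then $\sigma=\mathcal N(\psi^0)$ is a minimizer.*

*(b) For every $\lambda>\boldsymbol C(\mathcal N)$ there is $r>0$ such that, for every code of any blocklength and every $\nu\ge0$,*

$$\sqrt{P_{\rm succ}}\le\sqrt{\operatorname{tr}[\bar\rho\,\mathbf 1\{G_n>\nu\}]}+\left(e^{\lambda\nu}/M\right)^r.\tag{5}$$

*In particular, (2) holds for codes of peak cost $\nu$.*

*(c) If a zero-cost state exists, then for every $\varepsilon\in(0,1)$,*

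$$\boldsymbol C_\varepsilon(\mathcal N)=\frac{\boldsymbol C(\mathcal N)}{1-\varepsilon}.$$

Parts (b) and (c) are the main results. For the additive channels of [1, Theorem 5], they hold with the single-letter value (1).

To prove the theorem, let $\Gamma$ be the least constant such that $I(X;B^n)\le\Gamma\operatorname{tr}[G_n\bar\rho]$ for all $n$ and all finite input ensembles with average $\bar\rho$. Set $\Gamma=\infty$ if no finite constant works. We first express $\Gamma$ through a product reference state.

**Lemma 3.** *If $\Gamma<\infty$, there is a state $\sigma$ such that, for all $n$ and all states $\rho$,*

$$D(\mathcal N^{\otimes n}(\rho)\|\sigma^{\otimes n})\le\Gamma\operatorname{tr}[G_n\rho].\tag{6}$$

*Proof.* For a state $\rho$ on $A^{\otimes k}$, let $\tau$ be the average of the one-site marginals of $\mathcal N^{\otimes k}(\rho)$. Put

$$h=\tfrac1k\left(S(\mathcal N^{\otimes k}(\rho))+\Gamma\operatorname{tr}[G_k\rho]\right).$$

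We first show that $S(\tau)\le h$. Take $n=km$ and the ensemble of uniformly random permutations of the $n$ sites of $\rho^{\otimes m}$. Its average output $\omega$ satisfies $S(\omega)\le nh$ by the definition of $\Gamma$. The one-site marginal of $\omega$ is $\tau$, and its two-site marginal tends to $\tau\otimes\tau$ as $m\to\infty$.

We use the second-moment argument for spectrum estimation from [15]. Let $Y$ be the Young diagram obtained by measuring $\omega$ in the Schur–Weyl decomposition, and let $t$ be the decreasing spectrum of $\tau$.

On the block $Y$, the largest eigenvalue of $\sum_i\tau^{(i)}$ is $Y\cdot t$. Hence $\mathbb E[Y\cdot t]\ge n|t|^2$. The sum of all transpositions acts on this block as $\frac12\sum_jY_j(Y_j-2j+1)$, so $\mathbb E|Y/n|^2\to|t|^2$. Together these give $\mathbb E|Y/n-t|^2\to0$.

The state $\omega$ is maximally mixed on the symmetric-group factor of each block, whose dimension is $e^{nH(Y/n)-O(\log n)}$. Thus $S(\omega)\ge nS(\tau)-o(n)$, and $S(\tau)\le h$ follows.

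The closure of the set of all pairs $(\tau,h)$ is compact, and it is convex because inputs can be tensored. Let $(\sigma,h_*)$ maximize $S(\tau)-h$ on this set. For another pair $(\tau,h)$ and $0<s<1$, put $\sigma_s=(1-s)\sigma+s\tau$. Then

$$S(\sigma_s)\ge(1-s)S(\sigma)-s\operatorname{tr}[\tau\log\sigma_s].$$

Maximality gives $-\operatorname{tr}[\tau\log\sigma_s]-h\le S(\sigma)-h_*\le0$. Letting $s\to0$ and using lower semicontinuity, we get $-\operatorname{tr}[\tau\log\sigma]\le h$. This is (6). ∎

By (6), every zero-cost state is mapped to $\sigma$, and every output is supported on $\operatorname{supp}\sigma$. We restrict $B$ to that support, so $\sigma>0$. The converse rests on the following strengthening of (6).

**Theorem 4.** *Suppose that $\Gamma<\lambda<\infty$, and let $T=\sigma^{-r}Ve^{-r\lambda G}$. For all sufficiently small $r>0$, the map $T^{\otimes n}$ is a contraction for every $n$.*

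*Proof of Theorem 2.* We begin with achievability. Fix an ensemble on $k$ uses with Holevo information $I$ and mean cost $b$, and fix $\delta>0$. The constrained classical–quantum coding theorem [16] gives codes with $\log M\ge m(I-\delta)$ and vanishing error as $m\to\infty$. Their codewords are $m$-fold products of ensemble states, each with mean cost at most $m(b+\delta)$.

Each codeword has cost variance $O(m)$. Projecting it onto $\{G_{km}\le m(b+2\delta)\}$ and normalizing therefore changes it by $o(1)$ in trace norm. So every rate below $\Gamma$ is achievable under a peak constraint.

Suppose that $\psi^0$ has zero cost, and let $\varepsilon'<\varepsilon$. Take a reliable code of cost $\nu/(1-\varepsilon')$ and replace $\rho_m$ by $(1-\varepsilon')\rho_m+\varepsilon'(\psi^0)^{\otimes n}$. The new code has expected cost $\nu$ and error at most $\varepsilon'+o(1)$. Hence $\boldsymbol C_\varepsilon\ge\Gamma/(1-\varepsilon)$.

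For the converse we may assume $\Gamma<\infty$. Write $\sigma_n=\sigma^{\otimes n}$. Let $v$ be supported on $\{G_n\le\nu\}$, with $\|v\|\le1$, and let $0\le\Lambda\le I$. Hölder's inequality, the Araki–Lieb–Thirring inequality, and Theorem 4 give

$$\|\Lambda^{1/2}V^{\otimes n}v\|_2\le\|\Lambda^{1/2}\sigma_n^r\|_{1/r}\,\|\sigma_n^{-r}V^{\otimes n}v\|_p\le(\operatorname{tr}[\Lambda\sigma_n])^re^{r\lambda\nu}.$$

This is the usual Rényi converse step, as in [14].

Decompose each codeword into pure states, and split each pure state into its components in $\{G_n\le\nu\}$ and $\{G_n>\nu\}$. By concavity, $\frac1M\sum_m(\operatorname{tr}[\Lambda_m\sigma_n])^{2r}\le M^{-2r}$. Minkowski's inequality now proves (5) for every $\lambda>\Gamma$.

Let $R>\Gamma/(1-\varepsilon)$. Choose $t>1/(1-\varepsilon)$ and $\lambda>\Gamma$ with $\lambda t<R$. For a code of expected cost $\nu$ with $M\ge e^{R\nu}$, apply (5) at the threshold $t\nu$. Markov's inequality gives

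$$\sqrt{P_{\rm succ}}\le t^{-1/2}+e^{-r(R-\lambda t)\nu}<\sqrt{1-\varepsilon}$$

for large $\nu$. Thus $\boldsymbol C_\varepsilon\le\Gamma/(1-\varepsilon)$ and $\boldsymbol C=\Gamma$. This proves (b) and (c).

Finally, the Holevo information is at most the average divergence from any fixed state. Together with convexity of $D$, this shows that the supremum in (4) is at least $\Gamma$ for every $\sigma$. Lemma 3 supplies a minimizer when $\Gamma<\infty$. ∎

The regularization in (4) is necessary. Take a channel $\mathcal M$ with output dimension $d$ and $S_{\min}(\mathcal M^{\otimes2})<2S_{\min}(\mathcal M)$ [17]. Give its inputs cost one and adjoin a zero-cost input. Let $\mathcal N$ measure the cost and then either apply $\mathcal M$ or output $I/d$. By convexity, the right side of (1) is $\log d-S_{\min}(\mathcal M)$, whereas $n=2$ in (4) gives more.

## IV. A Norm Inequality Uniform in the Blocklength

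### A. Second Derivatives of Schatten Norms

Define the following functions on $[0,\infty)^2$, extended by continuity:

$$k(a,b)=\frac{a^\alpha-b^\alpha}{a-b},\qquad\tilde k(a,b)=\frac{a^{\alpha-1/2}-b^{\alpha-1/2}}{\sqrt a-\sqrt b}.$$

For $\rho,\tau\ge0$, put $K(\rho,\tau)=k(L_\rho,R_\tau)$ and $\widetilde K(\rho,\tau)=\tilde k(L_\rho,R_\tau)$. Here $L_\rho$ and $R_\tau$ denote left and right multiplication. Parts (iii) and (iv) below are a version of the comparison used in [9], [10].

**Lemma 5.**

*(i) $K$ and $\widetilde K$ are nondecreasing in $\rho$ and $\tau$.*

*(ii) $\langle h,K(\rho,\tau)h\rangle\le\alpha(\|\rho\|_\alpha+\|\tau\|_\alpha)^\beta\|h\|_p^2$.*

*(iii) $\frac12\frac{d^2}{dt^2}\Phi(X+tH)\big|_{t=0}\le\alpha\langle H,\widetilde K(XX^\dagger,X^\dagger X)H\rangle$.*

*(iv) $\tilde k(aa',bb')\le k(a,b)\,k(a',b')$.*

*Proof.* Part (i) follows from operator monotonicity of powers with exponent in $[0,1]$, since

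$$K=\alpha\int_0^1(sL_\rho+(1-s)R_\tau)^\beta ds,\qquad\widetilde K=(2\alpha-1)\int_0^1(sL_{\sqrt\rho}+(1-s)R_{\sqrt\tau})^{2\beta}ds.$$

For (ii), take $h$ square and diagonal. The function $\langle h,(L_\rho+R_\tau)^\beta h\rangle$ is concave in $(\rho,\tau)$. It is invariant under conjugating both arguments by one diagonal unitary. Averaging over these unitaries bounds it by $\sum_l|h_{ll}|^2(\rho_{ll}+\tau_{ll})^\beta$. Now apply Hölder's inequality.

For (iii), take $X=\operatorname{diag}(s_i)$ with $s_i\ge0$, and put $H^\pm=(H\pm H^\dagger)/2$. Apply the divided-difference formula for second derivatives to the Hermitian dilation of $X$. The left side equals

$$\alpha\sum_{i,j}\left(\frac{s_i^{p-1}-s_j^{p-1}}{s_i-s_j}|H^+_{ij}|^2+\frac{s_i^{p-1}+s_j^{p-1}}{s_i+s_j}|H^-_{ij}|^2\right).$$

The first coefficient is $\tilde k(s_i^2,s_j^2)$ and is at least $\max(s_i,s_j)^{p-2}$. The second is at most $\max(s_i,s_j)^{p-2}$.

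For (iv), homogeneity and continuity let us take $(a,b)=(e^u,e^{-u})$ and $(a',b')=(e^v,e^{-v})$. For $s\ge1$, the function $f(s,w)=\log(\sinh(sw)/\sinh w)$ is concave in $s$ and convex in $w$, and $f(1,w)=0$. Therefore

$$f\left(2\alpha-1,\tfrac{u+v}2\right)\le2f\left(\alpha,\tfrac{u+v}2\right)\le f(\alpha,u)+f(\alpha,v).$$

Exponentiating gives (iv). ∎

### B. A Stable Second-Order Condition

If a contraction attains norm one at $x_0$, then second-order optimality bounds $K$ in the directions orthogonal to $x_0$. The next lemma shows that this bound survives small perturbations. The relative error is a small multiple of $\beta$, in every dimension.

**Lemma 6.** *For every $\theta>0$ there is $\eta>0$, depending only on $\theta$, with the following property. Let $T$ be any contraction, let $x_0$ be a unit vector, and put $x=Tx_0$. Suppose that $\Phi(x)\ge1-\beta\eta^2$. Let $S,S'\ge0$ satisfy $\|S\|_\alpha,\|S'\|_\alpha\le\eta$. Then, for all $w\perp x_0$,*

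$$\langle Tw,K(xx^\dagger+S,x^\dagger x+S')Tw\rangle\le(1+\theta\beta)\|w\|^2.$$

*Proof.* Scale $w$ so that $\|w\|^2=\eta$. Put $h=Tw$, and call the left side $\mathcal I$. In this proof $c$ denotes absolute constants. For $y>0$, define

$$d\mu=\frac{\sin\pi\beta}\pi y^{\beta-1}dy,\qquad P_\rho=(I+\rho/y)^{-1},\qquad\ell(g)=y\log\det(I+g^\dagger g/y).$$

The prefactor in $d\mu$ lies between $\beta/2$ and $\beta$. The scalar identity $a^\beta=\int_0^\infty\frac a{a+y}d\mu$ implies

$$\frac{\Phi(g)}\alpha=\int\left(\|g\|_2^2-\ell(g)\right)d\mu,\qquad\langle h,K(\rho,\tau)h\rangle=\int\left(\|h\|_2^2-\|P_\rho^{1/2}hP_\tau^{1/2}\|_2^2\right)d\mu.\tag{7}$$

We compare $\mathcal I$ with an intermediate quantity $\widehat{\mathcal I}$, defined by

$$\widehat P=\left(I+x(y+h^\dagger h)^{-1}x^\dagger\right)^{-1},\qquad\hat h=\widehat P^{1/2}hP_{x^\dagger x}^{1/2},\qquad\widehat{\mathcal I}=\int\left(\|h\|_2^2-\ell(\hat h)\right)d\mu.$$

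Let $s_l(y)$ be the singular values of $\hat h$, and let $v_l$ be the eigenvalues of $h^\dagger h\oplus S\oplus S'$, both in decreasing order. Each $s_l(y)$ is nondecreasing in $y$, because $\widehat P$ and $P_{x^\dagger x}$ are. Also $s_l(y)^2\le v_l$ and $\sum_lv_l^\alpha\le3\eta^\alpha$. We omit indices with $v_l=0$. For a constant $1\le R<1/\eta$, to be chosen below, put

$$b_l=s_l(Rv_l)^2,\qquad W=\sum_lv_l^\beta b_l\le3\eta.$$

*First estimate.* Let $\zeta$ be uniform on the unit circle. Write

$$Q(\zeta)=y+(x+\zeta h)^\dagger(x+\zeta h),\qquad Q_0=\mathbb EQ(\zeta),\qquad U=Q_0^{-1}x^\dagger h.$$

Jensen's formula gives $\mathbb E\log|\det(I-\zeta U)|\ge0$. By concavity of $\log\det$ and the identity $\widehat P=I-xQ_0^{-1}x^\dagger$,

$$\mathbb E\log\det Q(\zeta)\le\log\det\mathbb E\left[(I-\zeta U)^\dagger Q(\zeta)(I-\zeta U)\right]=\log\det(y+x^\dagger x+h^\dagger\widehat Ph).$$

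Thus $\mathbb E\ell(x+\zeta h)-\ell(x)\le\ell(\hat h)$. Since $T$ is a contraction and $w\perp x_0$, (7) yields

$$\widehat{\mathcal I}\le\frac{(1+\eta)^\alpha-\Phi(x)}\alpha\le\eta+2\beta\eta^2.\tag{8}$$

*Second estimate.* Put $C_1=\widehat P^{1/2}x(y+h^\dagger h)^{-1/2}$ and $C_2=\widehat P^{1/2}$, so that $C_1C_1^\dagger+C_2C_2^\dagger=I$. Define

$$Z=\frac{C_1h^\dagger hC_1^\dagger+C_2SC_2^\dagger}y,\qquad Z'=\frac{P_{x^\dagger x}^{1/2}S'P_{x^\dagger x}^{1/2}}y.$$

The $l$th eigenvalue of each is at most $v_l/y$. Moreover,

$$P_{xx^\dagger+S}=\widehat P^{1/2}(I+Z)^{-1}\widehat P^{1/2},\qquad P_{x^\dagger x+S'}=P_{x^\dagger x}^{1/2}(I+Z')^{-1}P_{x^\dagger x}^{1/2}.$$

Let $\tilde h=(I+Z)^{-1/2}\hat h(I+Z')^{-1/2}$. Since $\|\tilde h\|_2^2\ge\ell(\tilde h)$, (7) gives

$$\mathcal I-\widehat{\mathcal I}\le\int\left(\ell(\hat h)-\ell(\tilde h)\right)d\mu.$$

For any matrix $g$ with singular values $t_l$, Horn's product inequality gives

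$$\ell\left((I+Z)^{1/2}g\right)-\ell(g)\le\ell(Z^{1/2}g)\le y\sum_l\log(1+v_lt_l^2/y^2).$$

Applying this once on each side of $\tilde h$, we find

$$\mathcal I-\widehat{\mathcal I}\le2\beta\sum_l\int_0^\infty y^\beta\log\left(1+v_ls_l(y)^2/y^2\right)dy.$$

The integral over $y\le Rv_l$ is at most $c(v_lb_l)^{\alpha/2}$, which is at most $c\,v_l^{\alpha/2}(v_l^\beta b_l)^{1/2}$. The integral over $y>Rv_l$ is at most $c\,v_l^\alpha/\sqrt R$. By Cauchy–Schwarz,

$$\mathcal I\le\widehat{\mathcal I}+c\beta\left(\sqrt{\eta W}+\eta/\sqrt R\right).\tag{9}$$

*Third estimate.* Put $\rho_*=xx^\dagger+hh^\dagger/\eta$ and $\mathcal I_*=\langle h,K(\rho_*,x^\dagger x)h\rangle$. Lemma 5(ii) gives $\mathcal I_*\le\eta+c\beta\eta$.

We have $P_{\rho_*}\le\widehat P$ and $h^\dagger P_{\rho_*}h\le\eta yI$. With $u_l=s_l(y)^2/y$, it follows from (7) that

$$\mathcal I_*-\widehat{\mathcal I}\ge\sum_l\int y\left[\log(1+u_l)-\min(u_l,\eta)\right]d\mu.$$

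The bracket is at least $\frac12(\bar u_l-\eta)_+-\frac12\bar u_l^2$, where $\bar u_l=\min(u_l,1)$. Since $\bar u_l\le\min(v_l/y,1)$, the negative terms have total size at most $c\beta\eta$.

Keep the positive term only on $Rv_l\le y\le v_l/\eta$. On this interval, $y(\bar u_l-\eta)_+\ge b_l-\eta y$. Integrating, and using $\eta^{-\beta}\sum_lv_l^\alpha\le3\eta$, we obtain

$$\widehat{\mathcal I}\le\eta+c\beta\eta-\frac\beta4W\log\frac1{R\eta}.\tag{10}$$

If $W\le\eta/R$, then (8) and (9) give $\mathcal I\le\eta+\beta\eta(2\eta+c/\sqrt R)$. Otherwise, (9) and (10) give

$$\mathcal I\le\eta+\beta\eta\left(c-\frac1{4R}\log\frac1{R\eta}\right).$$

Choosing $R$ large and then $\eta$ small proves the lemma in both cases. ∎

### C. Channel Uses of Small Cost

We now prove the local multiplicativity theorem. It uses (6) only for $n=1$.

**Proposition 7.** *Let $\sigma>0$. Suppose that $D(\mathcal N(\rho)\|\sigma)\le\lambda_0\operatorname{tr}[G\rho]$ for all states $\rho$ on $A$ of sufficiently small cost. For every $\lambda>\lambda_0$ there are $\delta,\beta_0>0$ with the following property. If $\beta\le\beta_0$, if $T'$ is a contraction on any space $A'$, and if $\psi\in A\otimes A'$ is a unit vector with $\langle G\rangle_\psi\le\delta$, then*

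$$\Phi\left((\sigma^{-r}V\otimes T')\psi\right)\le1+\beta\lambda\langle G\rangle_\psi.$$

*Proof.* Put $A_0=\ker G$ and $A_1=A_0^\perp$. If $A_0=0$, the statement is vacuous for small $\delta$, so assume $d=\dim A_0\ge1$. All estimates below are uniform in $A'$, $T'$, and $\psi$. The notation $o(\cdot)$ refers to $\delta,\beta_0\to0$.

*Step 1: Coordinates.* Every state on $A_0$ is mapped to $\sigma$. By uniqueness of the Stinespring dilation, we may enlarge $E$ to $E_0\otimes A_0$ so that

$$Va=\Omega\otimes a\quad(a\in A_0),\qquad\Omega=\sum_i\sqrt{\sigma_i}\,|ii\rangle\in B\otimes E_0.$$

Here $\sigma_i$ are the eigenvalues of $\sigma$, and we set $\sigma_j=0$ for $j>\dim B$. Write $V=\sum_{i,j}|ij\rangle\otimes V_{ij}$ with $V_{ij}:A\to A_0$.

For $w=\sum_l|l\rangle\otimes w_l\in A_0\otimes A'$, define the block row $\widehat Tw=[T'w_1,\dots,T'w_d]$. The triangle inequality for $\|\cdot\|_\alpha$ shows that $\widehat T$ is a contraction.

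Write $\psi=\sqrt{1-\eta}\,\chi+u$, where $\chi\in A_0\otimes A'$ is a unit vector and $u\in A_1\otimes A'$. Then $\eta=\|u\|^2=O(\langle G\rangle_\psi)$. Put $z_{ij}=\langle\chi,V_{ij}u\rangle$. Separate the leading Schmidt term of $V\psi$ across $BE_0:A_0A'$:

$$V\psi=(1+\eta_1)^{-1/2}\Big(\varphi\otimes x_0+\sum_{i,j}|ij\rangle\otimes w_{ij}\Big),\qquad\eta_1=\sum_{i,j}\|w_{ij}\|^2.$$

The vectors $\varphi$ and $x_0$ have unit norm, and the sum lies in $\varphi^\perp\otimes x_0^\perp$. Because $Vu$ is orthogonal to $\Omega\otimes A_0\otimes A'$, the marginal of $V\psi$ on $A_0A'$ is $|\chi\rangle\langle\chi|+O(\eta)$. With a suitable phase, it follows that

$$x_0=\chi+O(\eta),\qquad\varphi=\Omega+z+O(\eta),\qquad w_{ij}=V_{ij}u-z_{ij}\chi+O(\eta).\tag{11}$$

In particular, $\eta_1=O(\eta)$. Put $x=\widehat Tx_0$, $h_{ij}=\widehat Tw_{ij}$, and $\Delta=1-\Phi(x)\ge0$. Define

$$X=\sigma^{-r}\varphi\otimes x,\qquad H=\sum_{i,j}\sigma_i^{-r}|i\rangle\langle j|\otimes h_{ij}.$$

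Since $(1+\eta_1)^\alpha\ge1+\alpha\eta_1$, it suffices to show

$$\Phi(X+H)\le1+\alpha\eta_1+\beta\lambda\langle G\rangle_\psi.\tag{12}$$

*Step 2: Taylor expansion.* Define

$$g(z)=\frac12\sum_{i,j\le\dim B}\frac{\log\sigma_i-\log\sigma_j}{\sigma_i-\sigma_j}\left|(z\Omega^\dagger+\Omega z^\dagger)_{ij}\right|^2.$$

This is the quadratic term of $D(\cdot\|\sigma)$ in the direction $z\Omega^\dagger+\Omega z^\dagger$. Let $\kappa(a,b)=b(\log a-\log b)/(a-b)$, extended continuously to $b=a$ and $b=0$. With $\kappa_{ij}=\kappa(\sigma_i,\sigma_j)$,

$$\tfrac12\left(g(z)+g(\mathrm iz)\right)=\sum_{i,j}\kappa_{ij}|z_{ij}|^2.\tag{13}$$

The function $\widetilde D_\alpha(\rho\|\sigma)$ is jointly smooth near $(\alpha,\rho)=(1,\sigma)$ and has minimum zero at $\rho=\sigma$. By (3) and (11),

$$\Phi(X)\le1-\Delta+\beta\left(g(z)+o(\eta)\right).$$

The linear term in the expansion of $\Phi(X+H)$ is

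$$p\operatorname{Re}\Big\langle\sigma^{-r}J(\sigma^{-r}\varphi)\otimes\widehat T^\dagger J(x),\ \sum_{i,j}|ij\rangle\otimes w_{ij}\Big\rangle.$$

The first tensor factor is $\varphi+O(\beta)$. The second has norm at most one and component $1-\Delta$ along $x_0$, so its component in $x_0^\perp$ has norm at most $\sqrt{2\Delta}$. The linear term is therefore $O(\beta\sqrt{\Delta\eta})$, which is at most $\Delta/2+O(\beta^2\eta)$.

By Taylor's theorem and Lemma 5(iii), there is $Y=X+tH$ with $t\in[0,1]$ such that

$$\Phi(X+H)\le1-\frac\Delta2+\beta\left(g(z)+o(\eta)\right)+\alpha\Theta,\qquad\Theta=\langle H,\widetilde K(YY^\dagger,Y^\dagger Y)H\rangle.\tag{14}$$

Every positive operator $Q$ on a space $\mathbb C^m\otimes\mathcal H$ satisfies

$$Q\le mI\otimes\operatorname{tr}_{\mathbb C^m}Q,\qquad\|\operatorname{tr}_{\mathbb C^m}Q\|_\alpha\le m\|Q\|_\alpha.\tag{15}$$

Apply this to $YY^\dagger$ and $Y^\dagger Y$, with first factors $B$ and $E_0$. Parts (i), (iv), and (ii) of Lemma 5 then give $\Theta\le(1+O(\beta))\eta_1$. So (14) proves (12) whenever $\Delta$ exceeds a fixed multiple of $\beta\eta$. From now on we may assume $\Delta=O(\beta\eta)$.

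*Step 3: The structure of $x$.* Choose the basis of $A_0$ to diagonalize the marginal of $x_0$, with eigenvalues $\pi_l$. Write $x=[x_1,\dots,x_d]$ and $\rho=xx^\dagger$. For a unit vector $\xi\in\mathbb C^d$, put

$$x_\xi=\sum_l\xi_lx_l,\qquad\pi_\xi=\sum_l|\xi_l|^2\pi_l,\qquad D_\xi=x_\xi x_\xi^\dagger-\pi_\xi\rho.$$

Complete $\xi$ to an orthonormal basis. Since $T'$ is a contraction, $\|x_\xi x_\xi^\dagger\|_\alpha\le\pi_\xi$ and $\|\rho-x_\xi x_\xi^\dagger\|_\alpha\le1-\pi_\xi$. The triangle inequality gives $\|\rho\pm D_\xi\|_\alpha\le1$.

The Ball–Carlen–Lieb inequality [18] implies, for $1<\alpha\le2$, that

$$\|\rho\|_\alpha^2+(\alpha-1)\|D_\xi\|_\alpha^2\le\max_\pm\|\rho\pm D_\xi\|_\alpha^2.$$

Hence $\|D_\xi\|_\alpha^2\le2\Delta/\beta=o(1)$. By polarization, $\|x_lx_{l'}^\dagger-\delta_{ll'}\pi_l\rho\|_\alpha=o(1)$.

Take the polar decomposition of the block column with entries $x_l$, after padding the outputs of $T'$ with zero columns. For positive operators we have $\|\sqrt Q-\sqrt{Q'}\|_p^2\le\|Q-Q'\|_\alpha$ [12, Theorem X.1.3]. We obtain matrices $U_l$ with $U_lU_{l'}^\dagger=\delta_{ll'}I$ such that

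$$\|x-\sqrt\rho\,U\|_p=o(1),\qquad U=[\sqrt{\pi_1}U_1,\dots,\sqrt{\pi_d}U_d],\qquad UU^\dagger=I.\tag{16}$$

*Step 4: The second-order term.* Fix $\theta>0$. By (16), $\|Y-\Omega\otimes\sqrt\rho\,U\|_p=o(1)$. Apply (15) to the absolute values of the resulting errors in $YY^\dagger$ and $Y^\dagger Y$. For the latter, also use the pinching inequality for the projection $U^\dagger U$. This gives $S>0$ and $S_0\ge0$, both of $\alpha$-norm $o(1)$, with $S_0$ supported on $\ker U$, such that

$$YY^\dagger\le\sigma\otimes(\rho+S),\qquad Y^\dagger Y\le(\Omega^\dagger\Omega+\theta I)\otimes U^\dagger(\rho+S)U+\theta I\otimes S_0.$$

Let $\mathcal K$ be the Hilbert space of square matrices with $\|h\|_{\mathcal K}^2=\langle h,K(\rho+S,\rho+S)h\rangle$. Splitting the columns according to $U^\dagger U$, write

$$\langle h_{ij},K(\rho+S,U^\dagger(\rho+S)U+S_0)h_{ij}\rangle=a_{ij}+a'_{ij},\qquad a_{ij}=\|h_{ij}U^\dagger\|_{\mathcal K}^2,\quad a'_{ij}\ge0.$$

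By (16), the second argument of $K$ is at most $x^\dagger x+S'$ for some $S'\ge0$ with $\|S'\|_\alpha=o(1)$. Also $\Delta=o(\beta)$ and $w_{ij}\perp x_0$. Lemma 6, applied to $\widehat T$, therefore gives

$$a_{ij}+a'_{ij}\le(1+\theta\beta)\|w_{ij}\|^2.$$

On the other hand, Lemma 5(i) and (iv) give

$$\Theta\le\sum_{i,j}\sigma_i^{-2r}\left[k(\sigma_i,\sigma_j+\theta)a_{ij}+k(\sigma_i,\theta)a'_{ij}\right].$$

For fixed $a,b>0$ we have $a^{-2r}k(a,b)=1+\beta\kappa(a,b)+O(\beta^2)$. The function $\kappa(a,\cdot)$ is continuous and vanishes at zero. Consequently,

$$\Theta\le\eta_1+\beta\sum_{i,j}\kappa_{ij}a_{ij}+\beta\eta\left(\theta'+o(1)\right),\tag{17}$$

where $\theta'$ depends only on $\theta$ and the fixed channel, and $\theta'\to0$ as $\theta\to0$.

*Step 5: Reduction to one channel use.* We claim that

$$g(z)+\sum_{i,j}\kappa_{ij}a_{ij}\le\lambda_0\langle G\rangle_\psi+o(\eta).\tag{18}$$

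Define $\Xi:A'\to\mathbb C^d\otimes\mathcal K$ by $\Xi v=\sum_l|l\rangle\otimes(T'v)U_l^\dagger$. Lemma 5(ii), with arguments $\rho+S$ and $\sum_lU_l^\dagger(\rho+S)U_l$, shows that $\|\Xi\|\le1+o(1)$.

Let $|\pi\rangle=\sum_l\sqrt{\pi_l}|ll\rangle\in A_0\otimes\mathbb C^d$, and define $F:A_0\otimes A'\to\mathcal K$ by

$$Fw=(\widehat Tw)U^\dagger=(\langle\pi|\otimes I)(I\otimes\Xi)w.$$

Then $\|F\|\le1+o(1)$ and $a_{ij}=\|Fw_{ij}\|_{\mathcal K}^2$.

By (11), (16), and Lemma 5(ii), $F\chi=\sqrt\rho+o(1)$ in $\mathcal K$. Lemma 5(i) gives $\|\sqrt\rho\|_{\mathcal K}^2\ge\alpha\operatorname{tr}\rho^\alpha\ge1-o(1)$. So $\|F\chi\|_{\mathcal K}=1+o(1)$, and the unit vector $f_0=F\chi/\|F\chi\|_{\mathcal K}$ satisfies $F^\dagger f_0=\chi+o(1)$.

Extend $f_0$ to an orthonormal basis $\{f_m\}$ of $\mathcal K$, and write

$$(I\otimes\Xi)u=\sum_mv_m\otimes f_m,\qquad v_m\in A_1\otimes\mathbb C^d,\qquad z^{(m)}_{ij}=\langle\pi,V_{ij}v_m\rangle.$$

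Then $FV_{ij}u=\sum_mz^{(m)}_{ij}f_m$. It follows from this and (11) that

$$z^{(0)}=z+o(\sqrt\eta),\qquad a_{ij}=\sum_{m\ge1}|z^{(m)}_{ij}|^2+o(\eta).$$

Apply the hypothesis of the proposition to the marginal on $A$ of the normalized vector $\pi+tv_m$. Its output is

$$\sigma+t\left(z^{(m)}\Omega^\dagger+\Omega z^{(m)\dagger}\right)+O(t^2).$$

Letting $t\to0$ gives $g(z^{(m)})\le\lambda_0\langle v_m,Gv_m\rangle$. The same argument applies to $\mathrm iv_m$. By (13), the same bound therefore holds for $\sum_{i,j}\kappa_{ij}|z^{(m)}_{ij}|^2$.

Use the first bound for $m=0$ and the second for $m\ge1$. Since $\sum_m\langle v_m,Gv_m\rangle\le\|\Xi\|^2\langle G\rangle_\psi$, summing proves (18).

Combining (14), (17), and (18), we get

$$\Phi(X+H)\le1+\alpha\eta_1+\beta\lambda_0\langle G\rangle_\psi+\beta\eta\left(2\theta'+o(1)\right).$$

Recall that $\eta=O(\langle G\rangle_\psi)$. Choosing $\theta$ small, and then $\delta$ and $\beta_0$ small, proves (12). ∎

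### D. Inputs of Cost Proportional to the Blocklength

**Proposition 8.** *Assume (6) with $\sigma>0$. Let $\lambda\ge0$ and $T=\sigma^{-r}Ve^{-r\lambda G}$. Let $\psi$ maximize $\|T^{\otimes n}\psi\|_p$ among unit vectors, with maximum value $L$. Then*

$$\log L\le-r(\lambda-\Gamma)\langle G_n\rangle_\psi+c(1+\lambda^2)r^2n,$$

*where $c$ does not depend on $n$, $r$, or $\lambda$.*

*Proof.* For real $t$, consider the following bounded analytic family of maps on matrices:

$$\mathcal P_t(z)=\sigma^z\left[Ve^{\mathrm itG}V^\dagger+\frac{z-r}{z+r}(I-VV^\dagger)\right]\sigma^{-z},\qquad0\le\operatorname{Re}z\le\tfrac12.$$

On $\operatorname{Re}z=0$, all its tensor powers have $2\to2$ norm at most one.

On $\operatorname{Re}z=1/2$, it differs from the identity by $O(r+|t|)$. The difference is a linear combination of a fixed number of maps $X\mapsto aXb$, where $a$ and $b$ are matrix units. Each such map, tensored with an identity, does not increase the trace norm. Thus $\|\mathcal P_t(z)^{\otimes N}\|_{1\to1}\le e^{c(r+|t|)N}$ on this line.

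Stein interpolation for Schatten norms (see [19]) bounds the $q\to q$ norm at $z=r$ by the geometric mean of these two bounds, with weights $1-2r$ and $2r$. Hence

$$\|\mathcal P_t(r)^{\otimes N}\|_{q\to q}\le e^{2cr(r+|t|)N}.\tag{19}$$

By duality and maximality of $\psi$, there is a matrix $y$ with $\|y\|_q=1$ and $(T^{\otimes n})^\dagger y=L\psi$. Fix $n$ and let $m\to\infty$. Put

$$N=nm,\qquad\nu=m\langle G_n\rangle_\psi,\qquad\phi=e^{-(G_N-\nu)^2/(2N)}\psi^{\otimes m}.$$

The variance of $G_N$ in $\psi^{\otimes m}$ is $O(m)$. By Jensen's inequality, $\|\phi\|$ is bounded away from zero. The normalized vector therefore has mean cost at most $\nu+O(\sqrt m)$. From (3) and (6),

$$\|(\sigma^rV)^{\otimes N}\phi\|_q\ge e^{-r\Gamma\nu-o(m)}.\tag{20}$$

Let $t$ be a centered Gaussian variable of variance $1/N$. For real $a$,

$$e^{-(a-\nu)^2/(2N)}e^{-r\lambda a}=e^{-r\lambda\nu+r^2\lambda^2N/2}\,\mathbb Ee^{\mathrm it(a-\nu+r\lambda N)}.$$

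Substitute $a=G_N$ and use $(T^{\otimes N})^\dagger y^{\otimes m}=L^m\psi^{\otimes m}$. This gives

$$L^m(\sigma^rV)^{\otimes N}\phi=e^{-r\lambda\nu+r^2\lambda^2N/2}\,\mathbb E\left[e^{\mathrm it(r\lambda N-\nu)}\mathcal P_t(r)^{\otimes N}y^{\otimes m}\right].$$

By (19), the expectation has $q$-norm at most $2e^{(2c+2c^2)r^2N}$. Compare with (20), take logarithms, divide by $m$, and let $m\to\infty$. ∎

### E. Proof of Theorem 4

Take $\delta$ and $\beta_0$ from Proposition 7 with $\lambda_0=\Gamma$. Take $r$ small enough that $\beta\le\beta_0$ and

$$c(1+\lambda^2)r\le(\lambda-\Gamma)\delta,\tag{21}$$

where $c$ is the constant in Proposition 8. Suppose that the theorem fails. Let $n$ be the least integer for which $T^{\otimes n}$ is not a contraction, and let $\psi$ be a maximizing unit vector.

Suppose that $\langle G^{(i)}\rangle_\psi\le\delta$ for some $i$. Put $s=\|e^{-r\lambda G^{(i)}}\psi\|$ and $\psi'=e^{-r\lambda G^{(i)}}\psi/s$. Reweighting by a decreasing function cannot increase the mean cost, so $\langle G^{(i)}\rangle_{\psi'}\le\delta$.

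The map $T'=T^{\otimes(n-1)}$ is a contraction by minimality; for $n=1$ it is the identity on scalars. Proposition 7 and Jensen's inequality give

$$\|T^{\otimes n}\psi\|_p\le s\,e^{r\lambda\langle G^{(i)}\rangle_{\psi'}}\le s\,\|e^{r\lambda G^{(i)}}\psi'\|=1,$$

contrary to the choice of $\psi$.

Hence $\langle G_n\rangle_\psi>n\delta$. Proposition 8 and (21) now give $\|T^{\otimes n}\psi\|_p\le1$, which is again a contradiction. ∎

The proof gives a sharper converse in two cases. Suppose that $\Gamma<\infty$, and that either $G>0$ or the hypothesis of Proposition 7 holds with some $\lambda_0<\Gamma$. Then one pair $(\delta,\beta_0)$ works for all $\lambda\ge\Gamma$, so (21) permits $\lambda=\Gamma+O(r)$. Taking $r=\nu^{-1/2}$ in (2) yields

$$\log M\le\nu\,\boldsymbol C(\mathcal N)+O(\sqrt\nu)$$

for codes of peak cost $\nu$ and any fixed error below one, uniformly in the blocklength.

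## V. Quantum Communication

The strong converse per channel use also holds for quantum communication [7], [8]. Its analogue per unit cost is false. We use the definitions of [1, Section VI], where the error is measured in trace distance with a reference system.

**Proposition 9.** *Consider the qubit amplitude damping channel with damping probability $1/2$ and cost $G=|1\rangle\langle1|$. Its quantum capacity per unit cost is zero. Nevertheless, a system of any finite dimension can be transmitted with peak cost one and error at most $1/2$.*

*Proof.* The isometry is $V|0\rangle=|00\rangle$ and $V|1\rangle=(|10\rangle+|01\rangle)/\sqrt2$. The channel equals its complement, so it is degradable and its coherent information vanishes on every input. The first claim follows from [1, Theorem 17].

To send a $Q$-dimensional system, use the channel $Q$ times and encode $|j\rangle$ as a single excitation in position $j$. The cost is exactly one. With probability $1/2$ the receiver obtains the encoded system intact, and otherwise the receiver obtains $|0\rangle^{\otimes Q}$. Inverting the encoding gives error at most $1/2$. ∎

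## VI. Discussion

For finite-dimensional channels, the classical capacity per unit cost is a sharp threshold under a peak cost constraint, however many channel uses are allowed. With a zero-cost state, it also determines the full tradeoff between error and rate under an expected cost constraint. Proposition 9 shows that such statements do not follow formally from a strong converse per channel use.

Several questions remain. The capacity formula is regularized in general, and we have not determined the optimal exponent in (2). We obtained an $O(\sqrt\nu)$ remainder only in the two cases at the end of Section IV, and it would be useful to know whether it always holds. Our constants depend on the dimensions and on the reference state $\sigma$, so infinite-dimensional channels need a further argument. Finally, Proposition 9 raises the question of which channels admit a strong converse for quantum or private communication per unit cost.
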